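# An Option-Dependent Bound on the Price of Hierarchy in Finite-Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Options shrink the set of policies that a learner must compare, but they also shrink the set of experiments that it can run. Hence even options that reproduce the optimal policy may slow learning down. We determine by how much, comparing the best achievable coefficients of $\log K$ in the regret, with and without options, on the same finite-horizon MDP. On hard instances their ratio is at most $\sqrt\rho$, where $\rho$ is the dimension spanned by the occupancy measures of the hierarchical policies off the optimal trajectories. This is sharp for every $\rho$, including the constant. With $S$ states, horizon $H$, and $O$ options of fixed length leaving $d$ decisions per episode, the worst ratio is $\Theta(\sqrt{S\min\{H,Od\}})$. With deterministic transitions it is exactly $4$. These bounds need the learner to observe the steps inside each option. If it observes only the semi-Markov transitions, the ratio is unbounded already for $H=2$.

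## 1 Introduction

Hierarchical Reinforcement Learning replaces primitive actions with temporally extended ones, usually modelled as options (Sutton et al., 1999). Its theory mostly asks when this replacement pays off. For finite-horizon problems, Drappo et al. (2023) study the ratio $\mathcal R$ between the regret of a hierarchical method and that of a flat one, assuming that the options agree with the optimal policy. They evaluate $\mathcal R$ by dividing two worst-case upper bounds, and they note that such a comparison may be loose.

We ask about the other side of this ratio, and about its true value on a given problem. *If the options contain an optimal policy, how much larger can the best hierarchical regret be than the best flat regret?* One may expect that it cannot be larger, since the hierarchical learner has fewer candidates to reject. However, the policies it has lost may have been its cheapest sources of information. In linear bandits, losing one suboptimal arm can raise the optimal regret by an arbitrary factor, even in dimension two (Lattimore and Szepesvári, 2017). We show that options can hurt too, but only by a square root.

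**Contributions.** (1) We bound the optimal hierarchical regret by essentially $\sqrt\rho$ times the optimal flat regret, plus a gap-free term of order $\rho H$. Here $\rho$ is the *rank* of the option set. The same bound covers the pruning of an option library. (2) We show that the factor is $4$ for deterministic transitions, and $1$ when the optimal policy visits every reachable state at every stage. (3) We prove that these factors and the additive term are sharp, and deduce the worst ratio for options of fixed length. (4) We show that no such bound holds under semi-Markov feedback.

**Outline.** Section 2 fixes the setting and Section 3 explains the square root. Section 4 defines the rank, and Section 5 describes the learner. Sections 6 and 7 give the results and outline their proofs, and Section 8 discusses related work. Full proofs are in the appendices.

## 2 Preliminaries

**Finite-horizon MDPs.** Fix $S$ states, $A$ actions, a horizon $H$, an initial state $s_1$, and a finite set of possible rewards in $[0,1]$. No bound below depends on this set. An MDP $M$ assigns to every triple $z=(s,a,h)$ an unknown joint law $\nu_z$ of the reward and the next state. Policies may be randomized and history-dependent. We write $P_M^\pi$ for the law of the trajectory of $\pi$ and $J_M(\pi)$ for its expected return. The optimal value functions are $V^*$ and $Q^*$, and $J^*=V^*(s_1,1)$.

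**Options.** An option consists of an initiation set, a termination probability and an inner policy, all defined on state-stage pairs. Options are known to the learner, and some option is available whenever control returns to the high level. A deterministic high-level policy over an option set $\mathcal O$ induces a policy in the MDP. These policies form a finite class $\Pi_{\mathcal O}$. The flat class $\Pi_{\rm flat}$ consists of all deterministic Markov policies.

**Regret.** A learner for a finite class $\Pi$ is given the number $K$ of episodes. In episode $k$ it plays some $\pi_k\in\Pi$ and observes the whole trajectory. Its regret is
$$\mathit{Regret}(K)=\mathbb E\sum_{k=1}^K\Big(\max_{\pi\in\Pi}J_M(\pi)-J_M(\pi_k)\Big).$$
The learner is *consistent* if this is $o(K^\alpha)$ for every $\alpha>0$ on every MDP. The optimal regret coefficient on $M$ is
$$C(\Pi)=\inf_{\text{consistent learners}}\ \liminf_{K\to\infty}\frac{\mathit{Regret}(K)}{\log K}.$$

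As is usual for such coefficients, we exclude ties on the instance under study.

**Assumption 2.1.** $M$ has an optimal policy $\pi^*\in\Pi_{\rm flat}$ whose action is the only optimal one at every state-stage pair that it visits with positive probability.

### 2.1 Notation

Let $Z^*$ be the set of triples that $\pi^*$ visits with positive probability, and let $Z$ be the set of all other triples. By Assumption 2.1, a policy is optimal exactly when it avoids $Z$, and then it has the same trajectory law as $\pi^*$. For $z=(s,a,h)$ put
$$g_z=V^*(s,h)-Q^*(z),\qquad \sigma_z^2=\mathrm{Var}_{(r,s')\sim\nu_z}\big(r+V^*(s',h+1)\big).$$

Let $q_\pi(z)$ be the probability that $\pi$ visits $z$. **Vectors indexed by triples, and sums over triples, are restricted to $Z$.** The gap of $\pi$ is $\Delta_\pi=J^*-J_M(\pi)=\sum_zq_\pi(z)g_z$. For a suboptimal $\pi$, the vector $x_\pi=q_\pi/\Delta_\pi$ counts visits per unit of regret.

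For a second MDP $M'$ we write $k_z=\mathrm{KL}(\nu_z\|\nu'_z)$. We write $\nu f$ for the mean of $f$ under $\nu$, and $\mathrm{kl}$ for the divergence between Bernoulli laws. We set $0/0=0\cdot\infty=0$.

## 3 Motivation and Intuition

Suppose that $N$ detours leave the optimal route. Each costs $\delta$ and reveals one fair coin. Ruling out a detour takes about $\log K/(2\delta^2)$ observations of its coin. A learner that must try the detours one at a time therefore has coefficient $N/(2\delta)$.

Now add a *survey* action that costs $\gamma$ and reveals one of the $N$ coins at random. It is suboptimal, so a designer of options may well drop it. Yet it supplies all the required observations for a coefficient of $N\gamma/(2\delta^2)$, which vanishes with $\gamma$.

The saving is limited, because a cheap survey is itself nearly optimal. The flat learner must rule it out, which costs $1/(2\gamma)$. The larger of these two costs is at least their geometric mean $\sqrt N/(2\delta)$, with equality at $\gamma=\delta/\sqrt N$. We will show that nothing worse happens in any MDP, once $N$ is replaced by a suitable dimension.

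## 4 Rank of an Option Set

A class $\Pi$ is *lossless* on $M$ if it contains an optimal policy. A class $\Pi'$ *dominates* $\Pi$ if its best return is at least that of $\Pi$ in every MDP. For instance, $\Pi_{\rm flat}$ dominates every class, and $\Pi_{\mathcal O'}$ dominates $\Pi_{\mathcal O}$ when $\mathcal O\subseteq\mathcal O'$.

**Definition 4.1.** The *rank* of $\Pi$ on $M$ is $\rho=\dim\operatorname{span}\{q_\pi:\pi\in\Pi\}$. The *width* $w$ of $M$ is one plus the number of reachable state-stage pairs, with stage in $[H]$, that $\pi^*$ never visits.

Clearly $\rho\le SAH$ and $w\le SH$. The occupancy of a hierarchical policy is a linear combination of the occupancies of single option executions, and these are indexed by the starting triples $(s,o,h)$. Thus, if $O$ options can start at only $d$ different stages, then
$$\rho\le SOd. \tag{1}$$

## 5 Algorithm

We use a variant of the test-then-commit scheme of Lattimore and Szepesvári (2017) and Dong and Ma (2022). It serves to establish achievability and is not computationally efficient. Put $L=\log K$ and $\zeta=L^{-1/6}$.

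**Algorithm 1** (input: a finite class $\Pi$ and $K$).

1. Play every $\pi\in\Pi$ for $\lceil\sqrt L\rceil$ episodes. Compute the empirical trajectory laws $\hat P^\pi$, an empirically best policy $\hat\pi$, and the empirical gaps $\hat\Delta_\pi$.
2. Consider integer vectors $(N_\pi)$ with entries in $[\sqrt L,L^2]$. Call one *safe* if $\hat\pi$ is within $L^{-1/8}$ of the best policy of $\Pi$ in every MDP $M'$ for which some laws $Q^\pi$ satisfy
$$\max_\pi\|Q^\pi-\hat P^\pi\|_1\le2\zeta,\qquad \sum_\pi N_\pi\,\mathrm{KL}(Q^\pi\|P^\pi_{M'})\le L+\sqrt L .$$
3. Choose a safe vector minimizing $\sum_\pi N_\pi\hat\Delta_\pi$. Play each $\pi$ for $N_\pi$ fresh episodes.
4. If every fresh empirical law is within $2\zeta$ of $\hat P^\pi$, commit to $\hat\pi$. Otherwise, or if no safe vector exists, run UCB1 with the policies as arms.

An *allocation* $\eta$ gives nonnegative weights to the suboptimal policies of $\Pi$. Its visits are $n_\eta=\sum_\pi\eta_\pi q_\pi$ and its cost is $|\eta|=\sum_\pi\eta_\pi\Delta_\pi$. We call $\eta$ *certifying* if the following holds: whenever $M'$ equals $M$ on $Z^*$ and $\sum_zn_\eta(z)k_z\le1$, every $\pi\in\Pi$ with $\Delta_\pi>0$ has $J_{M'}(\pi)<J^*$.

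**Proposition 5.1.** *Algorithm 1 is consistent. If $M$ satisfies Assumption 2.1 and $\Pi$ is lossless on $M$, then $\limsup_K \mathit{Regret}(K)/\log K\le|\eta|$ for every certifying $\eta$.*

## 6 Main Results

**Theorem 6.1.** *Let $M$ satisfy Assumption 2.1. Let $\Pi$ be a lossless finite class of rank $\rho$, and let the finite class $\Pi'$ dominate $\Pi$. For every $\varepsilon\in(0,1)$, Algorithm 1 run on $\Pi$ satisfies*
$$C(\Pi)\ \le\ \limsup_{K\to\infty}\frac{\mathit{Regret}(K)}{\log K}\ \le\ \frac1{(1-\varepsilon)^{6}}\left(\Lambda\,C(\Pi')+\frac{32\rho H}{\varepsilon^3}\right)$$
*for each of the following values of $\Lambda$:*

*(i) $\Lambda=\sqrt\rho$;*

*(ii) $\Lambda=\sqrt w$, if $\Pi'=\Pi_{\rm flat}$;*

*(iii) $\Lambda=4$, if $\Pi'=\Pi_{\rm flat}$ and the transitions of $M$ are deterministic.*

The additive term involves no gaps and no visitation probabilities. It is negligible on hard instances, meaning those with $\Lambda C(\Pi')\gg\rho H$. On these, the ratio
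$$\mathcal R=C(\Pi_{\mathcal O})/C(\Pi_{\rm flat})$$
is at most $(1+o(1))\Lambda$. In particular, if $\pi^*$ visits every reachable pair, then $w=1$ and lossless options do not hurt to first order. In (iii), neither learner is told that the transitions are deterministic.

The next result shows that each part of the bound is needed.

**Theorem 6.2.** *There are two-action MDPs satisfying Assumption 2.1, with lossless option sets, as follows. In (a)–(c) they depend on a parameter $\delta$, and $C(\Pi_{\rm flat})\to\infty$ as $\delta\to0$.*

*(a) Let $S\ge3$, let $O,\tau,d\ge2$, and put $H=d\tau$ and $I=\lfloor(S-1)/2\rfloor$. There are $O$ options of length $\tau$ with $\rho=I(d-1)(\min\{O,\tau\}-1)$ and $\mathcal R\to\sqrt\rho$.*

*(b) For $S,H\ge3$, there are three options, one of random length, with at most three decisions per episode, $\rho=I(H-2)$ and $\mathcal R\to\sqrt\rho$.*

*(c) For $H=2N$, there are two-state MDPs with deterministic transitions and $\liminf\mathcal R\ge4N/(1+\sqrt N)^2$.*

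*(d) For $H\ge6$, there is a two-state MDP with deterministic transitions, $\rho=H-1$, $C(\Pi_{\rm flat})\le3H$ and $C(\Pi_{\mathcal O})\ge H^2/48$.*

By (a), the factor $\sqrt\rho$ is exact for every $\rho\ge1$. By (c), the constant $4$ cannot be lowered. By (d), the order $\rho H$ of the additive term cannot be lowered in general.

**Remark.** The lower bounds in (a), (c) and (d) use consistency only on MDPs in which the options remain lossless. They therefore hold even for a learner that is promised lossless options.

### 6.1 Fixed option length

Fix $S$, $O$, $\tau$ and $d=H/\tau$. Take the supremum of $\mathcal R$ over all MDPs satisfying Assumption 2.1 with $C(\Pi_{\rm flat})\ge c$, and over all lossless sets of $O$ options of length $\tau$. Let $\mathcal R^*$ be its limit as $c\to\infty$.

**Corollary 6.3.** *For $S\ge3$ and $O,\tau,d\ge2$,*
$$\tfrac14\sqrt{S\min\{H,Od\}}\ \le\ \mathcal R^*\ \le\ \sqrt{S\min\{H,Od\}} .$$

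*Proof.* The upper bound follows from Theorem 6.1(i)–(ii), (1) and $w\le SH$. In Theorem 6.2(a), $\rho\ge\frac S4\cdot\frac d2\cdot\frac{\min\{O,\tau\}}2$, which gives the lower bound. ∎

Thus a few long options can do only limited harm, whatever the horizon and the number of primitive actions. By Theorem 6.2(b), this fails for random lengths if $d$ is read as the number of decisions per episode.

### 6.2 Semi-Markov feedback

The high-level learners of Drappo et al. (2023, 2024) use at most the final state, the duration and the total reward of each option. We call this *semi-Markov feedback*. It admits no analogue of Theorem 6.1.

**Proposition 6.4.** *For every $p\in(0,1/2]$ there is an MDP with $S=A=H=2$ satisfying Assumption 2.1, and a lossless pair of options, such that $C(\Pi_{\rm flat})\le96$ and $C(\Pi_{\mathcal O})\le32$. On this MDP, every consistent learner for $\Pi_{\mathcal O}$ with semi-Markov feedback has $\liminf_K\mathit{Regret}(K)/\log K\ge1/(6p)$.*

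## 7 Proofs Sketch

### 7.1 Sketch proof of Theorem 6.1

We ignore here the $\varepsilon$-corrections and the additive term. Suppose a consistent learner for $\Pi'$ has coefficient $c$ and visits $z$ about $n(z)\log K$ times. Tilting the laws $\nu_z$ towards good outcomes shows that every $x_\pi$ lies in an ellipsoid:
$$2\sum_z\sigma_z^2x_\pi(z)^2/n(z)\le1 .$$

We use this twice. Applied to the learner's own exploration mixture, it gives $2\sum_z\sigma_z^2n(z)\le c^2$. Applied to the policies of $\Pi$, which span only $\rho$ dimensions, it gives $2\sum_z\sigma_z^2m_z^2/n(z)\le\rho$, where $m_z=\max_{\pi\in\Pi}x_\pi(z)$. By Cauchy–Schwarz, $2\sum_z\sigma_z^2m_z\le\sqrt\rho\,c$.

An optimal-design argument then yields a certifying allocation of this cost inside $\Pi$. Triples with few visits need separate treatment. They are covered by $\rho$ well-chosen policies, which produces the additive term.

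### 7.2 Sketch proof of Theorem 6.2

Parts (a) and (b) embed the survey of Section 3 in an MDP. A deterministic survey is a path, which can also be joined and left midway. All its segments must then be ruled out, and this reduces the saving to the factor $4$ of (c). In (d), the options hide one state. The learner must then check, at many triples, that there is no rare transition into it.

## 8 Related Works

Jong et al. (2008) observed experimentally that options can slow learning. Fruit and Lazaric (2017) gave worst-case regret bounds for average-reward problems with options. Drappo et al. (2023) introduced the finite-horizon semi-Markov setting and the ratio that motivates this work. Drappo et al. (2024) compare a hierarchical upper bound with a flat worst-case lower bound. Wen et al. (2020) and Jonsson et al. (2026) give guarantees for problems that decompose into subproblems. None of these compares the two optimal regrets on the same instance.

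Optimal logarithmic regret is characterized by the program of Graves and Lai (1997). Tirinzoni et al. (2021) and Dann et al. (2021) derived it for episodic MDPs, and Dong and Ma (2022) gave a matching algorithm for general finite decision classes. Proposition 5.1 and Lemma A.3 are versions of these results, and we claim no novelty for them. For known transitions and Gaussian rewards, the ellipsoid of Section 7.1 appears in Tirinzoni et al. (2021). The quantity $1/m_z$ is a relative of the return gap of Dann et al. (2021), whose bounds for deterministic MDPs match up to powers of $H$.

The closest precedent for our question is the linear bandit example of Lattimore and Szepesvári (2017), in which removing an arm raises the coefficient without bound. To our knowledge, no earlier work bounds this effect in MDPs.

Our proofs borrow barycentric spanners from Awerbuch and Kleinberg (2004), a design argument in the style of Kiefer and Wolfowitz (1960), and a transportation inequality like that of Talebi and Maillard (2018). The self-bounding of variances follows Zhang et al. (2021).

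## 9 Conclusions

Lossless options can raise the optimal regret of a hard instance by the square root of their rank, and by no more, provided that the learner uses the data collected inside the options. The comparison is asymptotic in $K$ and assumes a unique optimal behaviour. A finite-time version, and one for option sets that are only approximately lossless, remain open.

## A Detailed Proof of Theorem 6.1

### A.1 Notation and Setting

Fix $\varepsilon\in(0,1)$ and put
$$B=16H/\varepsilon^2,\qquad \kappa=(1-\varepsilon)^{-3}.$$

We describe every policy, including option policies and mixtures, by the conditional law of its action given the observed history. This description does not depend on the MDP. If $M'$ equals $M$ on $Z^*$, the chain rule gives
$$\mathrm{KL}(P^\pi_M\|P^\pi_{M'})=\sum_zq_\pi(z)k_z. \tag{2}$$

### A.2 Performance Difference Lemma

Fix a policy $\pi$ and an MDP $M'$. Let $V'_h$ be the remaining value of $\pi$ in $M'$, as a function of the history up to $s_h$. Put $W_h=V'_h-V^*(s_h,h)$, so that $|W_h|\le H$ and $W_{H+1}=0$.

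Given the history up to $a_h$, both $V'_{h+1}$ and $W_{h+1}$ are functions of the outcome of $z_h=(s_h,a_h,h)$. With expectations taken under $P_M^\pi$, define
$$e_h=(\nu'_{z_h}-\nu_{z_h})(r+V'_{h+1}),\qquad \mathcal E=\mathbb E\sum_h|e_h|,\qquad U=\mathbb E\sum_h\mathrm{Var}_{\nu_{z_h}}(W_{h+1}).$$

**Lemma A.1.** *$J_{M'}(\pi)-J_M(\pi)=\mathbb E\sum_he_h$, and $U\le2H(\Delta_\pi+\mathcal E)$.*

*Proof.* $V'_h$ is the average over $a_h$ of $\nu'_{z_h}(r+V'_{h+1})=\nu_{z_h}(r+V'_{h+1})+e_h$. Telescoping gives the first claim.

For the second, put $\bar W_h=\nu_{z_h}W_{h+1}$ and
$$Y_h=\nu'_{z_h}(r+V'_{h+1})-V^*(s_h,h)=\bar W_h-g_{z_h}+e_h .$$
Both lie in $[-H,H]$. Since $W_h$ is the average of $Y_h$ over $a_h$, we have $\mathbb EW_h^2\le\mathbb EY_h^2$. Therefore
$$U=\sum_h\mathbb E[W_{h+1}^2-\bar W_h^2]\le\sum_h\mathbb E[Y_h^2-\bar W_h^2]\le2H\sum_h\mathbb E\big[g_{z_h}+|e_h|\big].\qquad∎$$

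### A.3 Certifying Allocations

**Lemma A.2.** *An allocation $\eta$ is certifying if, for every suboptimal $\pi\in\Pi$,*
$$n_\eta\ge Bx_\pi\qquad\text{and}\qquad2\sum_z\frac{\sigma_z^2x_\pi(z)^2}{n_\eta(z)}\le(1-\varepsilon)^2 .$$

*Proof.* Let $M'$ equal $M$ on $Z^*$, with $\sum_zn_\eta(z)k_z\le1$. Fix a suboptimal $\pi\in\Pi$ and write $\Delta=\Delta_\pi$. The first hypothesis gives $\sum_zq_\pi(z)k_z\le\Delta/B$.

Apply Lemma D.1 separately to $r+V^*$ and to $W_{h+1}$:
$$|e_h|\le\sqrt{2\sigma_{z_h}^2k_{z_h}}+\sqrt{2\,\mathrm{Var}_{\nu_{z_h}}(W_{h+1})\,k_{z_h}}+3Hk_{z_h}.$$
Sum over $h$ and take expectations. Cauchy–Schwarz and the second hypothesis give
$$\mathcal E\le(1-\varepsilon)\Delta+\sqrt{2U\Delta/B}+3H\Delta/B .$$

Suppose $\mathcal E\ge\Delta$. Then $U\le4H\mathcal E$ by Lemma A.1, so the right side is at most $(1-\varepsilon+\varepsilon/\sqrt2+3\varepsilon^2/16)\mathcal E<\mathcal E$. This is impossible. Hence $\mathcal E<\Delta$, and $J_{M'}(\pi)\le J_M(\pi)+\mathcal E<J^*$. ∎

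### A.4 Visits of a Consistent Learner

Let $\Pi'$ be any lossless finite class. Take a consistent learner for it with $\liminf\mathit{Regret}(K)/\log K=c<\infty$. Let $T_\pi$ be the number of episodes in which it plays $\pi$.

Pass to a subsequence that attains the liminf and along which $\mathbb ET_\pi/\log K$ converges for every suboptimal $\pi$. The limits form an allocation $\eta'$ of cost $c$. Write $n=n_{\eta'}$.

**Lemma A.3.** *Let $M'$ equal $M$ on $Z^*$, with $k_z<\infty$ at every triple that $\Pi'$ reaches in $M$. If some policy of $\Pi'$ has return above $J^*$ in $M'$, then $\sum_zn(z)k_z\ge1$.*

*Proof.* For any $[0,1]$-valued statistic $T$ of the interaction, the change-of-measure inequality of Garivier et al. (2019) reads
$$\sum_\pi\mathbb E_M[T_\pi]\,\mathrm{KL}(P_M^\pi\|P_{M'}^\pi)\ge\mathrm{kl}(\mathbb E_MT,\mathbb E_{M'}T)\ge(1-\mathbb E_MT)\log\frac1{1-\mathbb E_{M'}T}-\log2 .$$
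Let $T$ be the fraction of episodes whose policy is suboptimal in $M$. Then $\mathbb E_MT\to0$. The other policies still have return $J^*$ in $M'$, where they are not best. Consistency thus gives $1-\mathbb E_{M'}T=o(K^{\alpha-1})$ for every $\alpha>0$. Divide by $\log K$ and use (2). ∎

**Lemma A.4.** *Let $\pi$ be a suboptimal policy whose return, in every MDP, is at most the best return of $\Pi'$. Then*
$$2\sum_z\frac{\sigma_z^2x_\pi(z)^2}{\max\{n(z),Bx_\pi(z)\}}\le\kappa .$$

*Proof.* Call the left side $R$ and the denominator $\bar n(z)$. Suppose $R>\kappa$. Put
$$\theta=\frac2{(1-\varepsilon)R}\le2,\qquad t_z=\frac{\theta x_\pi(z)}{\bar n(z)}\le\frac{\varepsilon^2}{8H},$$
with $t_z=0$ on $Z^*$. The variable $\xi_z=r+V^*(s',h+1)-Q^*(z)$ has mean zero and variance $\sigma_z^2$, and $|\xi_z|\le H$. Define $M'$ by $\nu'_z=(1+t_z\xi_z)\nu_z$.

*The learner has too little information against $M'$.* For $|u|<1$,
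$$-\log(1+u)\le-u+\frac{u^2}{2(1-|u|)}. \tag{3}$$
Hence $k_z\le t_z^2\sigma_z^2/(2(1-\varepsilon))$, and
$$\sum_zn(z)k_z\le\frac{\theta^2R}{4(1-\varepsilon)}=\frac\kappa R<1 .$$

*The policy $\pi$ beats $J^*$ in $M'$.* Here $e_h=t_{z_h}\sigma_{z_h}^2+t_{z_h}\mathrm{Cov}_{\nu_{z_h}}(\xi_{z_h},W_{h+1})$. The first terms have expected sum
$$G=\sum_zq_\pi(z)t_z\sigma_z^2=\Delta_\pi\theta R/2=\Delta_\pi/(1-\varepsilon).$$
Let $F$ be the expected sum of the absolute values of the second terms, so that $\mathcal E\le G+F$. By Cauchy–Schwarz and Lemma A.1,
$$F^2\le G\cdot\frac{\varepsilon^2}{8H}\,U\le\frac{\varepsilon^2}4\,G\,(2G+F).$$
The function $F\mapsto F^2/(2G+F)$ is increasing and exceeds $\varepsilon^2G/4$ at $F=\varepsilon G$. Thus $F<\varepsilon G$, and
$$J_{M'}(\pi)-J_M(\pi)\ge G-F>\Delta_\pi.$$
So some policy of $\Pi'$ has return above $J^*$ in $M'$, which contradicts Lemma A.3. ∎

### A.5 Actual Proof

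We may assume that $\Pi$ contains a suboptimal policy. In this subsection $\pi$ ranges over the suboptimal policies of $\Pi$, and $m_z=\max_\pi x_\pi(z)$. The class $\Pi'$ is lossless because it dominates $\Pi$. Take any consistent learner for $\Pi'$, with $c$ and $n$ as in A.4. Split the triples with $m_z>0$ into
$$Z_1=\{z:n(z)\ge Bm_z\},\qquad Z_2=\{z:n(z)<Bm_z\},$$
and put $\Gamma=2\sum_{z\in Z_1}\sigma_z^2m_z$.

**Step 1: a covering allocation.** Among the vectors $x_\pi$, choose a basis $x_1,\dots,x_\rho$ of their span with the largest absolute determinant. By Cramer's rule, every $x_\pi$ has coefficients in $[-1,1]$ in this basis. All these vectors are nonnegative, so $x_\pi\le\sum_ix_i$. Give each basis policy a weight equal to the inverse of its gap. The resulting allocation satisfies
$$|\eta^{\rm cov}|=\rho,\qquad n_{\eta^{\rm cov}}\ge m. \tag{4}$$
On $Z_2$ we have $\max\{n,Bx_\pi\}\le Bm\le Bn_{\eta^{\rm cov}}$. Hence Lemma A.4 gives
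$$2\sum_{z\in Z_2}\frac{\sigma_z^2x_\pi(z)^2}{Bn_{\eta^{\rm cov}}(z)}\le\kappa. \tag{5}$$

**Step 2: a design for $Z_1$.** Let $\lambda$ maximize $\sum_{z\in Z_1}2\sigma_z^2m_z\log\lambda(z)$ over the convex hull of the $x_\pi$, omitting terms with $\sigma_z=0$. First-order optimality gives
$$\sum_{z\in Z_1}2\sigma_z^2m_z\,x_\pi(z)/\lambda(z)\le\Gamma$$
for every $\pi$. The vector $\Gamma\lambda$ is the visit vector of an allocation $\eta^1$ of cost $\Gamma$. Since $x_\pi\le m$,
$$2\sum_{z\in Z_1}\frac{\sigma_z^2x_\pi(z)^2}{n_{\eta^1}(z)}\le1. \tag{6}$$

**Step 3: combining the two.** Let
$$\eta=\kappa\,\eta^1+\frac{\kappa B}{\varepsilon(1-\varepsilon)^2}\,\eta^{\rm cov}.$$
By (4), $n_\eta\ge Bx_\pi$. By (5) and (6), the sum in Lemma A.2 is at most $(1-\varepsilon)^3+\varepsilon(1-\varepsilon)^2=(1-\varepsilon)^2$. So $\eta$ is certifying, and Proposition 5.1 gives
$$\limsup_K\frac{\mathit{Regret}(K)}{\log K}\le\kappa\Gamma+\frac{\kappa^2\rho B}\varepsilon. \tag{7}$$

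**Step 4: bounding $\Gamma$ by the rank.** If $c=0$, then $Z_1$ is empty and $\Gamma=0$. Assume $c>0$.

Consider the mixture that draws a policy of $\Pi'$ with probability proportional to $\eta'$. Its visits per unit of regret are $n/c$. Lemma A.4 applies to it and gives
$$2\sum_z\sigma_z^2n(z)\le\kappa\,c\max\{c,B\}\le\kappa(c+B)^2. \tag{8}$$

Next define $y_\pi\in\mathbb R^{Z_1}$ by $y_\pi(z)=\sqrt2\,\sigma_zx_\pi(z)/\sqrt{n(z)}$. By Lemma A.4, $\|y_\pi\|_2^2\le\kappa$. These vectors span at most $\rho$ dimensions. Let $P$ be the orthogonal projector onto their span. Then $y_\pi=Py_\pi$, so $y_\pi(z)^2\le\kappa P_{zz}$. Maximize over $\pi$ and sum over $z$:
$$2\sum_{z\in Z_1}\frac{\sigma_z^2m_z^2}{n(z)}\le\kappa\operatorname{tr}P\le\kappa\rho. \tag{9}$$

Cauchy–Schwarz with (8) and (9) gives $\Gamma\le\kappa\sqrt\rho\,(c+B)$. The right side of (7) is therefore at most $\kappa^2(\sqrt\rho\,c+2\rho B/\varepsilon)$. Taking the infimum over learners proves Theorem 6.1(i). ∎

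## B Special Cases of Small Width and Deterministic Transitions

Let $\Pi'=\Pi_{\rm flat}$. By (7), it suffices to prove $\Gamma\le\kappa\Lambda c$.

For reachable $z\in Z$, let $\mu_z$ be the maximum of $x_\pi(z)$ over the suboptimal $\pi\in\Pi_{\rm flat}$. The occupancy of any policy is a convex combination of occupancies of deterministic Markov policies, and the gap is linear in the occupancy. Hence $m_z\le\mu_z$. Put
$$v_z=\frac{2\sigma_z^2}{\kappa\max\{n(z),B\mu_z\}},$$
and $v_z=0$ at all other triples. Lemma A.4 gives
$$\sum_zv_zq_\pi(z)^2\le\Delta_\pi^2\qquad\text{for all }\pi\in\Pi_{\rm flat}. \tag{10}$$

On $Z_1$ we have $m_z/n(z)\le\min\{\mu_z/n(z),1/B\}=\mu_z/\max\{n(z),B\mu_z\}$. It follows that $\Gamma\le\kappa\sum_zn(z)v_z\mu_z$. Since $n=\sum_\pi\eta'_\pi q_\pi$ and $c=\sum_\pi\eta'_\pi\Delta_\pi$, it remains to show
$$\sum_zq_\pi(z)v_z\mu_z\le\Lambda\Delta_\pi\qquad\text{for all }\pi\in\Pi_{\rm flat}. \tag{11}$$

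**Proof of (ii).** Let $X^*$ be the set of state-stage pairs visited by $\pi^*$. An *excursion* of $\pi$ starts at a pair $y\in X^*$ where $\pi$ differs from $\pi^*$. It ends at the next visit to $X^*$, or at the end of the episode. Every visit to $Z$ belongs to exactly one excursion.

Let $\pi^y$ agree with $\pi^*$ on $X^*\setminus\{y\}$ and with $\pi$ elsewhere. By the Markov property, the contribution to $q_\pi$ of the excursion from $y$ is a nonnegative multiple of $q_{\pi^y}$. Both sides of (11) are linear in $q_\pi$, so it suffices to treat $\pi^y$.

The vector $q_{\pi^y}$ has at most $w$ nonzero entries. Moreover, (10) implies $v_z\mu_z^2\le1$ for every $z$. Hence
$$\sum_zq_{\pi^y}(z)v_z\mu_z\le\Big(\sum_zv_zq_{\pi^y}(z)^2\Big)^{1/2}\sqrt w\le\sqrt w\,\Delta_{\pi^y}.\qquad∎$$

**Proof of (iii).** Now $\pi$ is a path $z_1,\dots,z_H$. Write $v_i=v_{z_i}$ and $g_i=g_{z_i}$, so that $\Delta_\pi=\sum_ig_i$. When $v_i>0$, the number $b_i=1/\mu_{z_i}$ is the smallest gap of a path through $z_i$.

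Apply (10) to the path that follows $\pi$ up to $z_j$ and then acts optimally:
$$\sqrt{v_1+\dots+v_j}\le g_1+\dots+g_j .$$
For $i\le j$ with $v_i>0$, apply (10) to the path that takes a cheapest route through $z_i$, follows $\pi$ up to $z_j$, and then acts optimally:
$$\sqrt{v_i+\dots+v_j}\le b_i+g_{i+1}+\dots+g_j .$$
Lemma D.2 now gives (11) with $\Lambda=4$. ∎

## C Proofs of Theorem 6.2 and Proposition 6.4

The actions are $0$ and $1$. A *coin* is a triple with a Bernoulli$(1/2)$ reward, and all other rewards are deterministic. In each construction, action $0$ has mean reward $1/2$ everywhere and action $1$ has less. Hence $V^*(s,h)=(H-h+1)/2$ and Assumption 2.1 holds. Also $\sigma_z^2=1/4$ at coins and $\sigma_z=0$ elsewhere.

Parts (a)–(c) rest on two observations.

**Flat upper bound.** Suppose a flat allocation $\eta^0$ satisfies
$$\tfrac12\sum_{\text{coins }z}q_\pi(z)^2/n_{\eta^0}(z)\le\Delta_\pi^2\qquad\text{for all }\pi\in\Pi_{\rm flat}. \tag{12}$$
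Take the allocation (4) for the flat class. By Lemma A.2, $(1-\varepsilon)^{-2}\eta^0+B\eta^{\rm cov}$ is certifying. Thus $C(\Pi_{\rm flat})\le(1-\varepsilon)^{-2}|\eta^0|+BSAH$ for every $\varepsilon$. If $|\eta^0|\to\infty$ as $\delta\to0$, then $C(\Pi_{\rm flat})\le(1+o(1))|\eta^0|$.

**Hierarchical lower bound.** Suppose there are $N$ reachable coins, all in $Z$, with the following two properties.

- Under the options, each visit to a coin immediately follows an action of gap $\delta$.
- For each coin, some option policy makes that detour with positive probability and otherwise plays action $0$.

Raise the mean of one coin $z$ to $1/2+\delta'$, where $\delta<\delta'<1/2$. The corresponding policy then beats $J^*$. Applying Lemma A.3 to $\Pi_{\mathcal O}$ and letting $\delta'\downarrow\delta$ gives $n(z)\ge1/\mathrm{kl}(\frac12,\frac12+\delta)$. Therefore
$$C(\Pi_{\mathcal O})\ge\frac{N\delta}{\mathrm{kl}(\frac12,\frac12+\delta)}=(1-o(1))\frac N{2\delta}. \tag{13}$$
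By Theorem 6.1, this also forces $C(\Pi_{\rm flat})\to\infty$.

### C.1 Parts (a) and (b)

The states are $u_1,\dots,u_I$, $e_1,\dots,e_I$ and $v$, plus one unreachable state if $S$ is even. The initial state is $u_1$. Fix a set of stages $\mathcal T\subseteq\{2,\dots,H-1\}$ and put $N=I|\mathcal T|$.

- At stage $1$, action $0$ leads to a uniformly random $u_i$. Action $1$, the survey, pays $1/2-\delta/\sqrt N$ and leads to $v$.
- At $u_i$ in later stages, action $0$ stays. At stages in $\mathcal T$, action $1$ pays $1/2-\delta$ and leads to $e_i$.
- At $e_i$, action $0$ is a coin and leads to $u_i$.
- At $v$, action $0$ stays, except that at the $l$-th last stage of $\mathcal T$ it leads to a uniformly random $e_i$ with probability $1/l$.
- In all remaining cases, action $1$ pays $0$ and leads to $u_1$.

There are $N$ reachable coins. The survey followed by action $0$ visits each with probability $1/N$.

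Suppose a policy takes the survey with probability $p$, and takes the gap-$\delta$ action leading to the state-stage pair of coin $z$ with probability $p_z$. Then $q_\pi(z)\le p/N+p_z$, so
$$\Big(\sum_{\text{coins}}q_\pi(z)^2\Big)^{1/2}\le\frac p{\sqrt N}+\sum_zp_z\le\frac{\Delta_\pi}\delta .$$
Weight $N/(2\delta^2)$ on the survey policy therefore satisfies (12), at cost $\sqrt N/(2\delta)$.

For (a), let $\mathcal T=\{b\tau+j:1\le b<d,\ 1\le j<\min\{O,\tau\}\}$. Every option runs to the end of the current block of $\tau$ stages. Option $o_0$ always plays $0$. For $1\le j<\min\{O,\tau\}$, option $o_j$ plays $1$ in the states $u_i$ at the stages $b\tau+j$ with $b\ge1$, and plays $0$ otherwise. If $O>\tau$, add copies of $o_0$.

For (b), let $\mathcal T=\{2,\dots,H-1\}$ and use three options.

- The first starts only at stage $1$, plays $0$, and returns control at a uniformly random stage of $\mathcal T$.
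- The second starts in any $u_i$ at a stage of $\mathcal T$ and plays $1$ once.
- The third starts anywhere after stage $1$ and plays $0$ until the end.

In both cases the hypotheses of (13) hold, and the occupancies span exactly the $N$ detours. So $\rho=N$ and $\liminf\mathcal R\ge\sqrt N$. Theorem 6.1(i) gives $\limsup\mathcal R\le\sqrt N$. ∎

For the Remark in Section 6, consider (a) with one coin raised. A policy that takes the survey exceeds $J^*$ by at most $-\delta/\sqrt N+\delta'/N+(\delta'-\delta)$. This is negative when $N\ge2$ and $\delta'$ is close to $\delta$. When $N=1$, the survey ties with the detour. In both cases the options remain lossless.

### C.2 Part (c)

The states are $u=s_1$ and $e$. Put $\ell=1+\sqrt N$.

At odd stages, action $0$ leads to $u$ and action $1$ leads to $e$. Action $1$ pays $1/2-\delta$ at $u$ and $1/2-\delta/\ell$ at $e$. At even stages the state does not change, action $1$ pays $0$, and action $0$ at $e$ is a coin.

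The options are the primitive actions, except action $1$ at $e$ in odd stages. So (13) holds. When one coin is raised, the single detour to it is optimal, so the options remain lossless.

A flat path through $j\ge1$ coins has gap at least
$$\delta+(j-1)\delta/\ell=\delta(\sqrt N+j)/\ell\ge2\delta N^{1/4}\sqrt j/\ell .$$
Thus weight $\ell^2/(8\delta^2\sqrt N)$ on the path through all $N$ coins satisfies (12). That path has gap $\delta\sqrt N$, so the cost is $\ell^2/(8\delta)$. Together with (13), this gives $\liminf\mathcal R\ge4N/\ell^2$. ∎

### C.3 Part (d)

This construction departs from the convention above at one state. The states are $u=s_1$ and $e$. At $e$, both actions pay $0$ and stay. At $u$, action $0$ pays $1/2$ and action $1$ pays $0$. Both stay at $u$, except that action $1$ at stage $1$ leads to $e$. The options are all primitive actions except that one. Assumption 2.1 holds, and $\rho=H-1$.

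*Flat class.* Put weight $2$ on each of the $H-1$ policies that deviate exactly once after stage $1$. Put weight $2$ also on each of the two policies that enter $e$ and then repeat one action. The cost is at most $3H$.

Every triple of $Z$ that can be reached in some MDP now has $n_\eta(z)\ge2$. If $\sum_zn_\eta(z)k_z\le1$, each of them has $k_z\le1/2$. Its mean reward in $M'$ is then at most $1-e^{-1/2}<1/2$. So the allocation is certifying.

*Options.* For $2\le h\le H/2$, define $M'$ by three changes.

- The triple $z=(u,1,h)$ leads to $e$ with probability $3/H$.
- Both actions at $e$ pay $1$ from stage $h+1$ on.
- Both actions at $(e,2)$ lead back to $u$. This keeps the options lossless.

Deviating at stage $h$ now gains $\frac3H\cdot\frac{H-h}2-\frac12>0$. Among the triples that the options reach in $M$, only $z$ has changed, and $k_z=-\log(1-3/H)\le6/H$. Lemma A.3 gives $n(z)\ge H/6$. There are at least $H/4$ such triples, each with gap $1/2$. Hence $C(\Pi_{\mathcal O})\ge H^2/48$. ∎

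### C.4 Proposition 6.4

The states are $u=s_1$ and $e$. Action $1$ always pays $0$ and leads to $u$. At stage $1$, action $0$ pays $1/2$ and leads to $e$ with probability $p$, and otherwise to $u$. At stage $2$, action $0$ is a coin and leads to $u$. Both options last two steps. Option $o_0$ always plays $0$, and $o_1$ differs from it only at $(e,2)$.

All reachable triples of $Z$ have $\sigma_z=0$. So $B\eta^{\rm cov}$ is certifying for either class, by Lemma A.2. The flat class has rank $3$ and the option class has rank $1$. Letting $\varepsilon\to1$ gives the bounds $96$ and $32$.

Now let $(e,1,2)$ pay $1$ in $M'$, which makes $o_1$ the better option. The semi-Markov feedback of $o_0$ is unchanged. That of $o_1$ amounts to one Bernoulli variable, with mean $(1-p)/2$ in $M$ and $(1+p)/2$ in $M'$. The divergence is $p\log\frac{1+p}{1-p}\le3p^2$.

The proof of Lemma A.3, applied to these observation laws, shows that $o_1$ is played at least $(1-o(1))\log K/(3p^2)$ times in expectation. Each play costs $p/2$. ∎

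## D Useful Lemmas

**Lemma D.1.** *If $|f-\nu f|\le R$ and $k=\mathrm{KL}(\nu\|\nu')$, then $|\nu'f-\nu f|\le\sqrt{2\,\mathrm{Var}_\nu(f)\,k}+Rk$.*

*Proof.* We may assume $\nu f=0$. For $0<\theta<1/R$, the variational formula for the divergence and (3) give
$$k\ge\nu\log(1-\theta f)-\log\nu'(1-\theta f)\ge-\frac{\theta^2\,\mathrm{Var}_\nu(f)}{2(1-\theta R)}+\theta\,\nu'f .$$
With $1/\theta=R+s$, this reads $\nu'f\le Rk+sk+\mathrm{Var}_\nu(f)/(2s)$. Optimize over $s>0$, and repeat with $-f$. ∎

**Lemma D.2.** *Let $v_i,g_i\ge0$ for $i\in[H]$, and let $b_i>0$ whenever $v_i>0$. Suppose that*
$$\sqrt{v_1+\dots+v_j}\le g_1+\dots+g_j\quad\text{and}\quad\sqrt{v_i+\dots+v_j}\le b_i+g_{i+1}+\dots+g_j,$$
*the first for all $j$, and the second for all $i\le j$ with $v_i>0$. Then $\sum_{i:v_i>0}v_i/b_i\le4\sum_ig_i$.*

*Proof.* Starting from $y_0=0$, lay out consecutive intervals $I_i=[y_{i-1},y_i)$ of length $v_i/(4b_i^2)$. The interval is empty when $v_i=0$. Let $f=2b_i$ on $I_i$, and $f=0$ elsewhere on $\mathbb R$. Then $\int_{I_i}f^2=v_i$ and $\int_{I_i}f=v_i/(2b_i)$.

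For every real $y$, with $Y=[y,y+1]$, we claim that
$$\int_Yf\ \le\ \Big(\sum_{l:\,I_l\cap Y\ne\emptyset}v_l\Big)^{1/2}\ \le\ \frac{f(y)}2+\sum_lg_l\,\mathbf 1\{y_{l-1}\in Y\}.$$
The first inequality is Cauchy–Schwarz. The second is trivial if no interval meets $Y$. Otherwise, let $j$ be the last index whose interval meets $Y$.

- If $y<0$, then $y_{l-1}\in Y$ for all $l\le j$, and the first hypothesis applies.
- If $y\in I_i$, then $f(y)/2=b_i$ and $y_{l-1}\in Y$ for $i<l\le j$, so the second hypothesis applies.

Integrating over $y\in\mathbb R$ gives $\int f\le\frac12\int f+\sum_lg_l$, which proves the lemma. ∎

**Proof of Proposition 5.1.**

*Consistency.* Let $\Omega$ be the finite set of trajectories. The empirical law of $N$ independent draws from $P$ equals a given $Q$ with probability at most $e^{-N\,\mathrm{KL}(Q\|P)}$ (Cover and Thomas, 2006, Section 11.1).

Fix any true MDP $M'$ and condition on line 1. The fresh empirical laws violate the divergence bound of line 2 with probability at most
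$$(L^2+1)^{|\Pi||\Omega|}e^{-L-\sqrt L}=o(1/K).$$
Outside this event, safety ensures that any commitment is to a policy within $L^{-1/8}$ of the best. For large $K$, such a policy is a best one. Commitments therefore contribute $o(1)$ to the regret. Lines 1 and 3 contribute $O(L^2)$. UCB1 has regret $O(L)$ on every fixed finite bandit with bounded rewards (Auer et al., 2002). This proves consistency.

*A safe vector on $M$.* Let $\mathcal G$ be the event that $\|\hat P^\pi-P_M^\pi\|_1\le\zeta$ for all $\pi$. On $\mathcal G$, the policy $\hat\pi$ is optimal for large $K$. Given a certifying $\eta$, extended by zero to the optimal policies, put
$$N^0_{\hat\pi}=\lfloor L^2\rfloor,\qquad N^0_\pi=\lceil\eta_\pi L+\sqrt L\rceil\quad(\pi\ne\hat\pi).$$
We claim that, for all large $K$, this vector is safe everywhere on $\mathcal G$.

Suppose not. Along a sequence of values of $K$, there are then laws $Q_K^\pi$ and MDPs $M_K$ satisfying the two conditions of line 2, and a policy $\tilde\pi\in\Pi$ with
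$$J_{M_K}(\tilde\pi)>J_{M_K}(\hat\pi)+L^{-1/8}.$$
By finiteness and compactness, we may assume that $\hat\pi$ and $\tilde\pi$ are fixed and that $M_K\to M'$. Note that $\|Q_K^\pi-P_M^\pi\|_1\le3\zeta$.

Since $N^0_{\hat\pi}=\lfloor L^2\rfloor$, Pinsker's inequality gives $\|P^{\hat\pi}_{M_K}-P^{\hat\pi}_M\|_1=O(\zeta)$. Conditioning on a visit to each triple of $Z^*$ shows that $M_K$ is within $O(\zeta)$ of $M$ on $Z^*$. Hence $M'=M$ on $Z^*$, and every policy that is optimal in $M$ has return $J^*+O(\zeta)$ in $M_K$. As $\zeta=o(L^{-1/8})$, the policy $\tilde\pi$ is suboptimal in $M$, and $J_{M'}(\tilde\pi)\ge J^*$.

On the other hand, lower semicontinuity of the divergence and (2) give $\sum_zn_\eta(z)k_z\le1$. This contradicts the assumption that $\eta$ is certifying, and proves the claim.

*Cost.* On $\mathcal G$ we have $|\hat\Delta_\pi-\Delta_\pi|=O(\zeta)$. Thus $\Delta_\pi\le(1+o(1))\hat\Delta_\pi$ for every $\pi$, and also $\hat\Delta_{\hat\pi}=0$. So the vector chosen in line 3 satisfies
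$$\sum_\pi N_\pi\Delta_\pi\le(1+o(1))\sum_\pi N^0_\pi\hat\Delta_\pi=(|\eta|+o(1))L .$$
By Hoeffding's inequality, the probability that $\mathcal G$ fails, or that some fresh empirical law is farther than $\zeta$ from $P_M^\pi$, is $e^{-\Omega(L^{1/6})}$. Outside this event the algorithm commits. On it, line 3 and UCB1 cost $O(L^2)$, which contributes $o(1)$ in expectation. Finally, line 1 costs $O(\sqrt L)$. The total regret is at most $(|\eta|+o(1))L$. ∎
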